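# Cross-Validated Network Complexity: The Delete-One Rule Is Not Asymptotically Optimal, and Deleting d Observations Costs 1/d

Claude

*Autonomous unpublished manuscript*

**Abstract**—*White (1990) proposed choosing the number of hidden units of a least squares feedforward network by delete-one cross-validation, and raised the question of its asymptotic optimality. We show that optimality fails by almost the largest possible margin. For logistic or rectified linear networks with 18 inputs, there are bounded i.i.d. data on which one network size has squared error $O(\log^2 n/n)$, while the cross-validated network has squared error at least $c/\log^{22}n$ with probability tending to one. This holds for every choice of global least squares solutions. More generally, when $d$ observations are deleted at a time, the worst-case price of cross-validation is $1/d$ up to logarithms, however many splits are averaged. Polynomial suboptimality also occurs, along a subsequence, for a single fixed distribution under White's own growth conditions. The proof forces the fitted network to behave like a word of an error-correcting code, and shows that deleting a few observations almost never changes that word.*

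**Keywords**—Cross-validation, Feedforward networks, Nonparametric regression, Oracle inequalities, Locally testable codes.

## 1. INTRODUCTION

White (1990) proved that single hidden layer networks learn any square integrable regression function when their complexity grows at a suitable rate. Growth rates do not say which network to use on a given sample. For that purpose he recommended delete-one cross-validation (Stone, 1974), on the grounds that it is nearly unbiased. He proved consistency when the search is confined to sizes that are all consistent already. He left open whether cross-validation finds a *good* size, that is, whether it is asymptotically optimal in the sense of Li (1987).

There are reasons to expect that it is. Li (1987) and Andrews (1991) established optimality for linear estimators, the latter with heteroskedastic errors. Shao (1993) showed that the delete-one rule need not identify a true linear model, but the resulting loss is only of order $1/n$. For projection density estimators, Arlot and Lerasle (2016) showed that the guarantees for $V$-fold cross-validation improve as $V$ increases.

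For general estimators the known guarantees run the other way. If $d$ observations are deleted at a time, the oracle inequality of van der Vaart, Dudoit and van der Laan (2006) has a remainder of order $(\log n)/d$, as for a single split (Györfi, Kohler, Krzyżak, & Walk, 2002, chap. 7). It says nothing when $d=1$. Breiman and Spector (1992) and Breiman (1996) found in simulations that the delete-one rule does poorly in subset selection, and Breiman attributed this to instability. Nachum, Urbanke and Weinberger (2025, 2026) proved lower bounds for cross-validation as an estimator of risk. Their bound on its mean squared error has order $\sqrt V/n$ for empirical risk minimizers and $V/n$ for specially constructed rules. These results do not determine the error of a selected network. See Arlot and Celisse (2010) for a survey.

We prove that, for ordinary least squares networks with a fixed number of inputs, the pessimistic remainder is correct up to logarithms. In particular, the delete-one rule guarantees no polynomial rate of convergence, even when one of its candidates converges at nearly the parametric rate.

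Our results concern the worst case. The distributions are constructed for the purpose, with discrete inputs and heteroskedastic errors. The estimators are exact global minimizers, as in White's main theorems. We do not try to optimize the input dimension or the powers of $\log n$.

## 2. HEURISTICS

Consider $N$ input points, called *probes*, each observed about $m$ times with noise. Suppose that a model can depart from the true regression function only by adding $aw_i$ at the $i$th probe, where $w$ is a word of a binary code. Let the code have $2^{cN}$ words, any two of which differ in at least $cN$ places, and let $a$ be a small multiple of $m^{-1/2}$.

With so many words available, one of them correlates well with the noise. It reduces the residual sum of squares by order $N$, and it has squared error of order $N/n$. Cross-validation ought to expose this overfitting.

However, the best word usually beats all others by a margin of order one in the sum of squares. Deleting one observation changes that margin by at most $a$. On most samples, therefore, *all* the delete-one fits choose the same word as the full fit. The cross-validated error then equals the training error, and the overfitted model appears to predict better than the truth. Unbiasedness is maintained by rare samples with a near tie, on which the criterion is very large.

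A network has continuous weights and can usually be changed one unit at a time, so it does not resemble a code. We make it behave like one by adding noiseless points, called *pins*, in tiny clusters. A cluster can be fitted only if the hyperplane of some hidden unit passes through it. We place the clusters so that the economical ways of passing through all of them correspond to codewords. The truth needs $q_0$ units. The other codewords need a slightly larger number $q_1$. Cross-validation then prefers $q_1$ to $q_0$.

Deleting more observations perturbs the margin more, and this limits the overfitting that can be hidden. Table 1 gives the resulting orders of magnitude.

**TABLE 1. Worst-Case Price of Cross-Validation (Corollary 3.4)**

| Scheme | Lower bound | Upper bound |
|---|---|---|
| 10-fold | — | $n^{-1}\log n$ |
| $n^\gamma$-fold, $0<\gamma<1$ | $n^{\gamma-1}/\log^6 n$ | $n^{\gamma-1}\log n$ |
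| Delete-one | $1/\log^{22}n$ | $1$ |

## 3. PERFORMANCE OF CROSS-VALIDATED SIEVE ESTIMATORS

ASSUMPTION A.1. *The observations $(Y_t,X_t)$, $t=1,\dots,n$, are i.i.d. in $[0,1]\times[0,1]^r$, where $r\ge18$ is fixed.* □

Write $\theta_o(x)=E(Y_t\mid X_t=x)$ and $\varepsilon_t=Y_t-\theta_o(X_t)$. Let $\mu$ be the law of $X_t$ and $\|\cdot\|$ the norm of $L^2(\mu)$.

ASSUMPTION A.2. *Either* (i) *$\psi(u)=\max(u,0)$; or* (ii) *$\psi$ is three times continuously differentiable, $u\psi''(u)<0$ for $u\ne0$, $\psi'''(0)\neq0$, and $|\psi(u)-1\{u>0\}|+|\psi''(u)|\le Ce^{-|u|/C}$ for some $C$.* □

Case (ii) includes the logistic function, $(1+\tanh)/2$, and the normal distribution function.

ASSUMPTION A.3. *$\mathcal D$ is a finite list of $d$-element subsets of $\{1,\dots,n\}$, with $d\le n/2$, in which every index occurs equally often.* □

This covers delete-one, $V$-fold ($d=n/V$), repeated $V$-fold, and complete delete-$d$ cross-validation.

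DEFINITION 3.1. *Let $T(\psi,q,\Delta)$ be White's sieve, consisting of the functions*
$$\beta_0+\sum_{j=1}^q\beta_j\psi\Big(\gamma_{j0}+\sum_{i=1}^r\gamma_{ji}x_i\Big),\qquad \sum_{j=0}^q|\beta_j|\le\Delta,\quad \sum_{j,i}|\gamma_{ji}|\le q\Delta .$$
*Its truncated version consists of the functions $\min(1,\max(0,\theta))$ with $\theta\in T(\psi,q,\Delta)$. Fix either version, with $\Delta=\Delta_n$, and call it $\Theta_q$.*

*Let $\hat\theta^q$ be any least squares solution in $\Theta_q$. For $D\in\mathcal D$, let $\hat\theta^q_D$ be any least squares solution for the observations outside $D$, chosen as a measurable function of those observations. Put*
$$C_n(q)=\operatorname*{ave}_{D\in\mathcal D}\ d^{-1}\sum_{t\in D}[Y_t-\hat\theta^q_D(X_t)]^2,\qquad \bar\theta^q=\operatorname*{ave}_{D\in\mathcal D}\hat\theta_D^q .$$
*Let $\hat q$ minimize $C_n$ over a choice set $\mathcal N_n\subset\{1,\dots,n\}$. Unless stated otherwise, $\mathcal N_n=\{1,\dots,n\}$.* □

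For $d=1$, the refitted network $\hat\theta^{\hat q}$ is White's completely automatic estimator. The averaged network $\bar\theta^{\hat q}$ is the one to which general oracle inequalities apply. Our lower bounds cover both, with or without truncation. Put
$$\rho_n=\frac1{(d+\log^{16}n)\log^6n}.$$

THEOREM 3.2. *There is an absolute constant $A_0$ with the following property. Suppose that* A.2 *and* A.3 *hold, that $d\le n/\log^{22}n$, and that $n^{A_0}\le\Delta_n\le n^A$ for some fixed $A$. Then there are constants $c,C>0$ and, for all large $n$, distributions $P_n$ satisfying* A.1 *such that, for every choice of least squares solutions:*

(i) *For some $q_0\le n$, the network with $q_0$ units trained on any $n'\in[n/2,n]$ observations has expected squared error at most $C\log^2n/n$.*

(ii) *With probability tending to one, every $q$ with $C_n(q)\le C_n(\hat q)+c\rho_n$ satisfies*
$$\|\hat\theta^q-\theta_o\|^2\ge c\rho_n\quad\text{and}\quad\|\bar\theta^q-\theta_o\|^2\ge c\rho_n .\qquad\square$$

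For $d=1$, the selected network is worse than the best one by a factor $n^{1-o(1)}$. Preferring the smallest network whose score is within $O(n^{-1/2})$ of the minimum does not help.

The matching upper bound is known in substance (van der Vaart et al., 2006). We include a short proof of the version needed here.

THEOREM 3.3. *Under* A.1 *and* A.3, *truncated networks satisfy*
$$E\|\bar\theta^{\hat q}-\theta_o\|^2\le2\min_q\operatorname*{ave}_D E\|\hat\theta^q_D-\theta_o\|^2+\frac{16\log n}{d}.\qquad\square$$

COROLLARY 3.4. *Fix $K\ge2$. For truncated networks, define the price of cross-validation by*
$$\mathcal R_n=\sup_P\Big\{E\|\bar\theta^{\hat q}-\theta_o\|^2-K\min_q\operatorname*{ave}_DE\|\hat\theta_D^q-\theta_o\|^2\Big\},$$
*where $P$ ranges over the distributions in* A.1. *Under the conditions of Theorem 3.2, for all large $n$,*
$$c\rho_n\le\mathcal R_n\le 16(\log n)/d .$$
*For these activations and weight bounds, $V$-fold cross-validation has price at most $n^{-1+o(1)}$ if and only if $V=n^{o(1)}$.* □

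On the very distributions that defeat the delete-one rule, Theorems 3.2(i) and 3.3 show that the averaged truncated network chosen by 10-fold cross-validation has expected squared error $O(\log^2n/n)$.

So far the distribution varies with $n$ and the weight bound is large. Neither feature is needed for optimality to fail.

THEOREM 3.5. *Let $d=1$, let* A.2 *hold, and suppose that $n^\delta\le\Delta_n\le n^A$ with $\delta>0$. Consider either of the following cases:*

(a) *$\delta\ge A_0$, $\mathcal N_n=\{1,\dots,n\}$, and $r_n=1/\log^{23}n$;*

(b) *$0<\gamma<\min(1,\delta/A_0)$, $\mathcal N_n$ contains the integers in $[\kappa n^\gamma,n^\gamma]$ for some fixed $\kappa\in(0,1)$, and $r_n=n^{\gamma-1}/\log n$.*

*Then there are a single distribution satisfying* A.1 *and a sequence of sample sizes along which, with probability tending to one,*
$$\|\hat\theta^{\hat q}-\theta_o\|^2\ge r_n\qquad\text{and}\qquad\min_{q\in\mathcal N_n}\|\hat\theta^q-\theta_o\|^2\le\frac{\log^3n}{n}.\qquad\square$$

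Take $\psi$ logistic, $\Delta_n=n^\delta$ and $4\delta+\gamma<1$. Then case (b) includes White's semi-automatic procedure under his Assumption B.3(i). That procedure is consistent, but its loss ratio, which asymptotic optimality would send to one, is at least $n^{\gamma-o(1)}$ along the subsequence.

## 4. THEORETICAL FOUNDATIONS

We first give a condition on an arbitrary sieve under which cross-validation overlooks overfitting. We then verify it for networks. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $N$, or the choice of minimizers, and $n$ is taken large. Put
$$\ell=(\log n)^2,\qquad m=\ell^3(1+d\ell^{-8}),\qquad \pi=Nm/n .$$
An event is *negligible* if its probability is $O(e^{-c\ell})$.

ASSUMPTION B.1. *$N\ge\ell^7$ and $\pi\le\ell^{-8}$. Either $d=1$ or $\pi\ge c\ell^{-8}$.* □

ASSUMPTION B.2. *The law $\mu$ has finite support, and each support point has probability at least $m/n$. There are probes $x_1,\dots,x_N$, each of probability $m/n$, at which $\varepsilon_t=\pm1/4$ with equal probabilities. If $d=1$, a bounded number of additional points may carry such noise. Elsewhere $\varepsilon_t=0$.* □

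For a set of observations, let $n_x$ be the number at $x$ and $z_x$ the sum of their errors. At the probes we write $n_i$ and $z_i$. With $f=\theta-\theta_o$, least squares minimizes
$$S(f)=\sum_t[f(X_t)^2-2\varepsilon_tf(X_t)]=\sum_x[n_xf(x)^2-2z_xf(x)] .$$
Call the set of observations *typical* if, for every $x$,
$$n\mu(x)/4\le n_x\le2n\mu(x),\qquad |z_x|\le\sqrt{\ell n_x}.\tag{4.1}$$
By the Chernoff and Hoeffding inequalities, any fixed set of at least $n/2$ observations is typical outside a negligible event.

Let $\mathcal C\subset\{0,1\}^N$ be a linear code with dimension at least $RN$ and minimum distance at least $cN$, where $R>0$ is fixed. Put $\alpha=R/50$ and $a=\alpha/\sqrt m$. For $w\in\mathcal C$, let $f_w$ equal $aw_i$ at $x_i$ and zero elsewhere.

ASSUMPTION B.3. *On the support of $\mu$, $\Theta$ is a compact set of functions bounded by $n^C$. Moreover:*

(i) *each $\theta_o+f_w$ is uniformly within $n^{-2}$ of a member of $\Theta$;*

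(ii) *on a typical set of observations, every least squares solution $\theta$ satisfies $n\|\theta-\theta_o-f_w\|^2\le N\ell^{-4}$ for some $w\in\mathcal C$.* □

Write $C_n(\Theta)$ for the cross-validated error of least squares over $\Theta$.

THEOREM 4.1. *For i.i.d. observations satisfying* A.3 *and* B.1–B.3, *with probability tending to one,*
$$C_n(\Theta)\le n^{-1}\sum_t\varepsilon_t^2-\tfrac32\alpha^2N/n .$$
*On the same event, every sieve $\Theta'$ fitted by least squares with $C_n(\Theta')\le C_n(\Theta)+\alpha^2N/(2n)$ has refitted and averaged estimators with squared error at least $\alpha^4N/(4n)$.* □

Thus adding further weight bounds or architectures to the search cannot remove the failure. The main step in the proof is to isolate the best codeword. It is related in spirit to the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and to freezing in Derrida's (1981) random energy model.

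To verify B.3(ii), we need codes for which a word that passes most checks is close to a codeword. We use the construction of Dinur, Evra, Livne, Lubotzky and Mozes (2022, Theorem 1.1 and Sections 5–6 of the full version). Codes of this kind were obtained independently by Panteleev and Kalachev (2022).

LEMMA 4.2 (Dinur et al.). *There are constants $R,c,C>0$ and an infinite sequence of lengths $N$, with bounded consecutive ratios, for which the following holds. There is a binary linear code of length $N$, dimension at least $RN$, and distance at least $cN$. It is defined by parity checks of at most $C$ bits, with each bit in at most $C$ checks. A word that fails $k$ checks is within Hamming distance $Ck$ of the code.* □

The next lemma builds such a code into a network. Encoding constraints in training points is familiar from hardness proofs (Blum & Rivest, 1992; Froese & Hertrich, 2023). Here the encoding must have linear size and must also control networks that fit only approximately. Put $h(u)=\max(u,0)/2$ in case A.2(i) and $h(u)=1\{u>0\}$ in case A.2(ii).

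LEMMA 4.3. *There is an absolute constant $A_0$ with the following property. Let* A.2 *hold, let $N$ be a large length in Lemma 4.2, and let $1\le J\le N$, $0<a\le1/8$, and $\Delta\ge(N/a)^{A_0}$. There are an integer $Q=Q(N)\in[N,CN]$, a configuration of $N$ probes and at most $CN$ pins in $[0,1]^{16}$, and values $\theta_o\in[\frac12,\frac12+a]$ on it, equal to $\frac12$ at the probes, such that:*

(a) *On the configuration, $\theta_o$ has the form $\frac12+a\sum_jh(A_j)$ with $Q$ terms, and each $\theta_o+f_w$ has this form with $Q+J$ terms. The $A_j$ are affine, have coefficients bounded by $\Delta^{3/4}$, and satisfy $|A_j|\ge\Delta^{-1/10}$ on the configuration.*

*Next, let $\theta\in T(\psi,q,\Delta)$, or its truncation, with $q\ge Q$. Put*
$$f=\theta-\theta_o,\qquad \Pi=\sum_{\text{pins }x}f(x)^2,\qquad \nu=q-Q+\Pi/a^2 .$$

(b) *There are $w\in\mathcal C$ and a set $I$ with $|I|\le C\nu$ such that $\sum_{i\notin I}[f(x_i)-aw_i]^2\le C(\Pi+a^2/N)$.*

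(c) *If $\nu\le cJ$, then at all but $C\nu$ probes, $f$ is within $a/N$ of one function $\varphi$. This $\varphi$ is the sum of at most $C\nu$ of the units of $\theta$ and an affine function with coefficients bounded by $Cq\Delta^2$.* □

To obtain a distribution, take $J=\lceil N\ell^{-6}\rceil$. Place the configuration on the $k$th *slice* of the cube, where $(x_{17},x_{18})=(k^{-1},k^{-2})$ and any further coordinates vanish. Set $Y=\theta_o$ at the pins and $Y=\frac12\pm\frac14$ at the probes. Give each probe probability $m/n$, and divide probability $\tau-\pi$ equally among the pins.

Ordinarily $k=1$ and $\tau=1$. When $d=1$ we also allow fixed $k>1$ and fixed $\tau\in(0,1)$. The remaining probability then goes to a *background*, which is a fixed mixture of such distributions on earlier slices. Constants may depend on $k$, $\tau$ and the background. Let $q_0$ be the sum of $Q$ and the corresponding integers for the background, and let $q_1=q_0+J$.

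LEMMA 4.4. *Let* A.2 *and* B.1 *hold, with $(Nm)^{A_0}\le\Delta_n\le n^A$. Then this distribution satisfies* B.2, *and $\Theta_{q_1}$ satisfies* B.3. *Least squares over $\Theta_{q_0}$, on any fixed set of at least $n/2$ observations, has squared error at most $C\ell/n$, both in expectation and outside a negligible event.* □

## 5. SUMMARY AND DIRECTIONS FOR FURTHER RESEARCH

Near-unbiasedness does not make delete-one cross-validation a reliable way to choose the size of a globally optimized network. In the worst case, the accuracy of cross-validation is governed by the number of observations deleted together. Averaging over all splits improves on the guarantee for a single split by at most logarithmic factors. A bounded number of folds, with truncation and averaging, has price $O(\log n/n)$.

Three questions remain. First, our lower bound for a fixed distribution tends to zero, although only logarithmically. We have not decided whether the delete-one rule is universally consistent for truncated networks with large weight bounds. Second, we do not know the price under homoskedastic noise and uniform inputs, or with very few inputs. Third, networks trained by local search may behave differently from global minimizers.

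## MATHEMATICAL APPENDIX

**Proof of Theorem 3.2.** Let $N$ be the largest length in Lemma 4.2 with $Nm/n\le\ell^{-8}$. Because consecutive lengths have bounded ratios, $\pi\ge c\ell^{-8}$ and $N\ge cn\rho_n\ge\ell^7$. Hence B.1 holds. Also $Nm\le n$ and $q_1\le CN\le n$. Apply Lemma 4.4 without background. This gives (i). Theorem 4.1 with $\Theta=\Theta_{q_1}$ gives (ii), since $C_n(\hat q)\le C_n(q_1)$. □

**Proof of Theorem 3.3.** Condition on the observations outside $D$, and put $f^q_D=\hat\theta^q_D-\theta_o$. For $t\in D$, the variables $V_t^q=[Y_t-\hat\theta_D^q(X_t)]^2-\varepsilon_t^2$ are independent. They satisfy $|V_t^q|\le1$, $EV^q_t=\|f_D^q\|^2$, and $E(V^q_t)^2\le4\|f_D^q\|^2$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
$$E\exp\{(\tfrac12\|f_D^q\|^2-V_t^q)/8\}\le1 .$$
Multiplying over $t$, summing over $q$, and applying Jensen's inequality, we obtain
$$E\max_q\Big[\tfrac12\|f_D^q\|^2-d^{-1}\sum_{t\in D}V_t^q\Big]\le8(\log n)/d .$$
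Evaluate the bracket at $\hat q$ and average over $D$. The minimizing property of $\hat q$ and the convexity of $\|\cdot\|^2$ give the result. □

**Proof of Corollary 3.4.** Combine Theorems 3.2 and 3.3, noting that $\ell/n=o(\rho_n)$. If $V=n^{o(1)}$, Theorem 3.3 bounds the price by $n^{-1+o(1)}$. If $V\ge n^\gamma$ infinitely often for some $\gamma>0$, the lower bound is at least $cn^{\gamma-1}/\log^{22}n$ for those $n$. □

**Proof of Theorem 3.5.** We construct distributions $P_k$ and increasing sample sizes $n_k$ recursively. Take $\tau_1=1$. For $k>1$, use the $k$th slice, background $P_{k-1}$, and $\tau_k=2^{-k}e^{-n_{k-1}}$.

In case (a), choose $N$ from $n$ as in the proof of Theorem 3.2. In case (b), fix $\kappa'\in(\kappa,1)$, choose $N$ first, and put $n=\lceil(Q/\kappa')^{1/\gamma}\rceil$. Then $N\asymp n^\gamma$. Since $q_0$ and $q_1$ equal $Q(1+o(1))$, both belong to $\mathcal N_n$.

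In either case, Lemma 4.4 and Theorem 4.1 apply for large $N$. Choose $n=n_k$ so large that, with $P_k$-probability at least $1-1/k$, the selected network has squared error at least $2r_n$ and the network of size $q_0$ has squared error at most $\log^3n/(2n)$. The spare logarithm absorbs the constants that depend on $k$. This choice is uniform over least squares solutions.

The $P_k$ converge in total variation to a law $P$ that is within $e^{-n_k}$ of $P_k$. The two laws have the same regression function on the support of $P_k$. Their samples of size $n_k$ can be coupled to agree with probability at least $1-n_ke^{-n_k}$. All candidate networks are bounded by $n_k^C$, so their squared errors under the two laws differ by at most $n_k^Ce^{-n_k}$. Thus $P$ has the stated property. □

**Proof of Theorem 4.1.** Let $S$ refer to the full sample, and let $S_D$ be the part of this sum indexed by $D$. For any sieve, write $\hat f$, $\hat f_D$ and $\bar f$ for the full, deleted and averaged fits minus $\theta_o$. By A.3,
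$$\tilde C\equiv nC_n-\sum_t\varepsilon_t^2=\frac nd\operatorname*{ave}_DS_D(\hat f_D)=S(\hat f)+\frac nd\operatorname*{ave}_D\Gamma_D,\tag{1}$$
where $\Gamma_D=S_D(\hat f_D)-S_D(\hat f)$. Since $\hat f_D$ minimizes $S-S_D$,
$$\Gamma_D\ge S(\hat f_D)-S(\hat f)\ge0\tag{2}$$
(compare Kearns & Ron, 1999). By convexity, $S(\bar f)\le S(\hat f)+\operatorname{ave}_D\Gamma_D$. Hence, for every sieve,
$$\max\{S(\hat f),S(\bar f)\}\le\tilde C.\tag{3}$$

*Step 1: some codeword overfits.* Condition on inputs whose counts satisfy (4.1). The $z_i$ are then independent and symmetric, with variance at most $m$. Khintchine's inequality gives $E\max(z_i,0)\ge\sqrt m/23$.

Choose an information set of the code, that is, $\dim\mathcal C$ coordinates that can be prescribed freely. Let $w$ be the codeword with $w_i=1\{z_i>0\}$ on this set. The other $z_i$ are independent of $w$. By Chebyshev's inequality, $\sum_iw_iz_i\ge RN\sqrt m/25$ with probability $1-O(1/N)$. On this event
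$$S(f_w)\le2a^2mN-2aRN\sqrt m/25=-2\alpha^2N .$$
By B.3(i), the minimum of $S$ over $\Theta-\theta_o$ is then at most $1-2\alpha^2N$.

*Step 2: the best codeword is isolated.* Define the nonempty, nonrandom compact sets
$$\mathcal K_w=\{f\in\Theta-\theta_o:\ n\|f-f_w\|^2\le N\ell^{-4}\}.$$
Let $\phi_w$ minimize $S$ over $\mathcal K_w$, and let $\hat w$ minimize $S(\phi_w)$. Make these choices depend only on the unordered sample. Put $G_w=S(\phi_w)-S(\phi_{\hat w})$. On a typical sample, $\phi_{\hat w}$ is a global minimizer by B.3(ii), and we use it as $\hat f$ in (1) and (2).

Continue to condition on the inputs. Put $\lambda=\ell^{1/2}$ and
$$\Phi=\log\sum_we^{-\lambda S(\phi_w)} .$$
Let $\langle\cdot\rangle$ denote averaging over independent words $w,w'$, each drawn with probability proportional to $e^{-\lambda S(\phi_w)}$.

Suppose $X_t$ is a probe. Reversing the sign of $\varepsilon_t$ adds $4\varepsilon_tf(X_t)$ to $S(f)$. It therefore changes $\Phi$ by at least $\log\langle e^{V_t(w)}\rangle$, where $V_t(w)=-4\lambda\varepsilon_t\phi_w(X_t)$. The expected change is zero by symmetry. Applying $e^x\ge1+x+\frac13\min(x^2,1)$ to $V_t-\langle V_t\rangle$ gives
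$$\log\langle e^{V_t}\rangle\ge\langle V_t\rangle+c\big\langle\min\{[V_t(w)-V_t(w')]^2,1\}\big\rangle .$$
Sum over these $t$ and take expectations. Since $\sum_i\phi_w(x_i)^2\le CN/m$ and $E\sum_iz_i^2\le Nm$,
$$E\sum_t\big\langle\min\{\lambda^2[\phi_w(X_t)-\phi_{w'}(X_t)]^2,1\}\big\rangle\le C\lambda E\Big\langle\sum_iz_i\phi_w(x_i)\Big\rangle\le C\lambda N .$$

Each $\phi_w$ is within $a/4$ of $f_w$ at all but $CN\ell^{-4}$ probes. If $w\ne w'$, the distance of the code thus gives $|\phi_w-\phi_{w'}|\ge a/2$ at $cN$ probes, which carry at least $cNm$ observations. As $\lambda a\le1$, the left side above is at least $c\lambda^2N\,E\langle1\{w\neq w'\}\rangle$. Therefore $E\langle1\{w\ne w'\}\rangle\le C/\lambda$.

The largest weight is at least $\langle1\{w=w'\}\rangle$. So, with probability $1-O(1/\lambda)$, the word $\hat w$ has weight at least $3/4$, which means that $\sum_{w\ne\hat w}e^{-\lambda G_w}\le1/3$. Raising this to the power $\ell$ yields
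$$\sum_{w\ne\hat w}\exp(-\ell^{3/2}G_w)\le3^{-\ell}.\tag{4}$$
Let $\mathcal G$ be the event that the sample is typical and (4) holds. It depends only on the unordered sample, and its probability tends to one.

*Step 3: deletion cannot overcome the margin.* Fix $D$ and condition on an unordered sample in $\mathcal G$. The observations in $D$ are drawn from it without replacement. To bound convex functions of their sums, we may draw with replacement (Hoeffding, 1963, Theorem 4).

Let $M_w=S_D(f_w)-S_D(f_{\hat w})$. Each summand is bounded by $a$ and vanishes off the probes. By (4.1), its mean has absolute value at most $CN\sqrt\ell/n$, and its second moment is at most $2\pi a^2\le CN/n$. Also
$$2\ell^{3/2}a\le1,\qquad dN/n=d\pi/m\le\ell^{-3}.$$
The bound $e^x\le1+x+x^2$ for $|x|\le1$ therefore gives $E\exp(2\ell^{3/2}M_w)\le C$. By Markov's inequality and (4), outside a negligible event,
$$2M_w\le G_w\quad\text{for all }w .$$

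Outside another negligible event, the retained observations are typical. Then $\hat f_D\in\mathcal K_w$ for a word $w$ determined by them. Put
$$U=S_D(\hat f_D)-S_D(f_w),\qquad U'=S_D(\hat f)-S_D(f_{\hat w}).$$
We have $\Gamma_D=M_w+U-U'$. By (2), $2M_w\le G_w\le\Gamma_D$. Consequently
$$\Gamma_D\le2|U|+2|U'|.\tag{5}$$

*Step 4: the remainders are small.* Suppose first that only the probes are noisy. For $U$, condition on the retained observations. For $U'$, condition on the unordered sample and use Hoeffding's comparison again. In both cases we must bound a sum of $d$ independent terms
$$g^2+2f_vg-2\varepsilon g .$$
Here $v\in\mathcal C$ and $g$ are fixed, $\|g\|^2\le\ell^{-4}N/n$, and the input law is at most $2\mu$.

The first two terms have absolute mean at most $C\ell^{-2}N/n$. The mean of $\varepsilon g$ is zero for $U$. For $U'$ its absolute value is at most $C\ell^{-3/2}N/n$, by (4.1). Moreover $E(\varepsilon g)^2\le C\|g\|^2$ and $E|\varepsilon g|\le C\sqrt\pi\|g\|$. The centered sum of the terms $\varepsilon g$ therefore has absolute mean at most
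$$C\|g\|\min(\sqrt d,d\sqrt\pi)\le C\,\frac{dN}n\Big[\ell^{-4}m\min\Big(1,\frac1{d\pi}\Big)\Big]^{1/2}\le C\ell^{-1/2}\frac{dN}n,$$
where the last step uses B.1. On the negligible events $|\Gamma_D|\le n^C$. Thus (5) gives, uniformly in $D$,
$$E[\Gamma_D1_{\mathcal G}]=o(dN/n).\tag{6}$$

Now suppose that $d=1$ and there are additional noisy points. Let $\mathcal B$ be the event that the deleted observation falls on one of them. The preceding argument applies off $\mathcal B$. Since $\Gamma_D\ge0$ on all typical samples, to bound $E[\Gamma_D1_{\mathcal G\cap\mathcal B}]$ we may enlarge $\mathcal G$ to the event that the sample is typical.

Up to negligible events, independence and B.3(ii) bound the contribution of $S_D(\hat f_D)1_{\mathcal B}$ by $\ell^{-4}N/n$. By exchangeability, the contribution of $-S_D(\hat f)1_{\mathcal B}$ is at most $n^{-1}\sum_xz_x^2/n_x\le C\ell/n$, where the sum is over the additional noisy points. Hence (6) holds again.

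*Step 5: conclusion.* By (1), (6), Step 1 and Markov's inequality, $\tilde C\le-\frac32\alpha^2N$ for $\Theta$ with probability tending to one. For a sieve $\Theta'$ as in the statement, (3) then gives $S(f)\le-\alpha^2N$ for both its refitted and its averaged fit.

Conditional on typical counts, the variables $z_x^2/(n\mu(x))$ are independent, with mean at most $1/8$ and bounded variance. Only $N+O(1)$ of them can be nonzero. Their sum is therefore at most $N$ with probability tending to one. On that event,
$$\alpha^2N\le2\sum_xz_xf(x)\le2\sqrt{Nn}\,\|f\| .\qquad\square$$

**Proof of Lemma 4.3.** Put $\zeta=\Delta^{-1/10}$ and $\omega=\zeta^7$. All exponents in expressions $N^{O(1)}$ below are absolute. We take $A_0$ so large that each quantity $N^{O(1)}\zeta$ that occurs is at most $a/N$.

*Step 1: a covering problem.* Introduce Boolean variables $b_1,\dots,b_N$ and $s_1,\dots,s_N$, with the following constraints.

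- The $b_i$ satisfy the parity checks of $\mathcal C$. Using auxiliary variables for partial sums, write each check as a chain of parity constraints on at most three variables.
- For every $i$, $b_i\le s_i$.
- For every edge $ij$ of a bounded degree expander on $\{1,\dots,N\}$, $s_i=s_j$.

Here an expander is a graph in which every set of $k\le N/2$ vertices has at least $ck$ outgoing edges (see Hoory, Linial, & Wigderson, 2006). Each variable occurs in at least one and at most $C$ constraints. Let $Q$ be the number of variables plus the number of constraints.

Create an *element* for each variable $\xi$, one for each constraint $\chi$, and two elements $(\xi,\chi,0)$ and $(\xi,\chi,1)$ for each occurrence of $\xi$ in $\chi$. Define the *tiles*
$$e(\xi,b)=\{\xi\}\cup\{(\xi,\chi,b):\chi\ni\xi\},\qquad e(\chi,\sigma)=\{\chi\}\cup\{(\xi,\chi,1-\sigma_\xi):\xi\in\chi\},$$
where $b\in\{0,1\}$ and $\sigma$ is an assignment satisfying $\chi$. Call these elements and tiles *regular*. Give each occurrence element weight one. Weight the other elements so that every tile has the same total weight $W\le C$ and every element has an integer weight in $[1,W-1]$.

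For $i\le J$, add a *toll* element $o_i$ to the tile $e(s_i,0)$, and create a further tile $\{o_i\}$. Each element lies in at most four tiles.

The all-zero assignment partitions the elements into $Q$ tiles. In particular, the regular elements have total weight $WQ$. Each codeword $w$, with $b=w$, $s\equiv1$ and the appropriate auxiliary values, gives a partition into $Q+J$ tiles.

*Step 2: tiles as hyperplanes.* Identify $\mathbb R^{16}$ with the polynomials of degree at most 15. Number the elements by $\iota(v)\in\{1,\dots,M\}$, and assign the tiles distinct nodes $t_e=2M,4M,\dots$. Put
$$R_v=\{t_e,\ t_e+\iota(v):e\ni v\},\quad F_v=\{p:p=0\text{ on }R_v\},\quad H_e=\{p:p(t_e)=0\}.$$
Then $|R_v|\le8$. For $v\ne v'$, the set $R_v\cap R_{v'}$ consists of the nodes of the tiles containing both elements.

Give each regular element 17 *centers* per unit of weight, and each toll element one center. A center of $v$ is a polynomial $p(t)=g(t)\prod_{s\in R_v}(t-s)$, where $g$ has degree $15-|R_v|$ and coefficients in $\{1,\dots,N^{35}\}$. The roots in $R_v$ come in pairs that no node separates. Hence
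$$p(t_e)=0\ \text{ if }v\in e,\qquad p(t_e)\ge1\ \text{ if }v\notin e.\tag{7}$$

Choose all these coefficients independently and uniformly. A center of $v$ lies in a given affine subspace not containing $F_v$ with probability at most $N^{-35}$. There are at most $CN$ centers. By a union bound we can therefore fix them so that, whenever a center of $v$ lies in the affine hull of at most 16 other centers, that hull contains $F_v$. In particular, the centers are distinct. Any 17 points of a hyperplane $H$ are affinely dependent, so $H$ contains at most 16 centers of elements with $F_v\not\subset H$.

Put $\Lambda=17W$. We claim:

(∗) *A hyperplane contains at most $\Lambda$ regular centers, with equality exactly when it is $H_e$ for a regular tile $e$. It contains at most 17 toll centers.*

If $F_v\subset H$, the functional defining $H$ is a combination of evaluations at points of $R_v$. Evaluations at any 16 distinct points are linearly independent. So if $H$ contains $F_v$ for two or more elements $v$, its functional is a combination of evaluations at the nodes of tiles containing all those elements.

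Consequently, the regular elements with $F_v\subset H$ either have total weight at most $W-1$, or form the whole regular part of a tile $e$. In the first case $H$ contains at most $17(W-1)+16<\Lambda$ regular centers. In the second case $e$ is the only tile containing them, so $H=H_e$, and (7) gives exactly $\Lambda$ regular centers. No tile contains two tolls, which gives the last assertion. This proves (∗). It also follows that the regular centers on $H_e$ affinely span it, since otherwise infinitely many hyperplanes would contain them.

*Step 3: the configuration.* For a center $p$, write $p[u]=p-\omega u$, where $u$ is regarded as a constant polynomial. The pins of $p$ are the points $p[u]$ with $u=\pm1,\pm2$. In case A.2(ii), add those with $u=\pm\zeta,\pm3\zeta,\pm5\zeta$. Set $\theta_o(p[u])=\frac12+ah(u)$.

For each $i$, select one center $p_i$ of $b_i$. Let $g_i$ be the linear polynomial equal to $1$ at the node of $e(b_i,0)$ and to $-1$ at the node of $e(b_i,1)$. Write $p_i[u,y]=p_i+\omega(yg_i-u)$. Add the pin $p_i[-3,1]$ and the probe $x_i=p_i[0,2]$, both with $\theta_o=\frac12$.

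The points attached to a center form its *cluster*, of radius $N^{O(1)}\omega$. A translation and a scaling by $N^{-O(1)}$ place all clusters in the unit cube. We continue to use the unscaled coordinates.

Put $u_e(x)=-x(t_e)/\omega$. By (7), $u_e\le-1/(2\omega)$ on the clusters of elements outside $e$, and $u_e(p[u])=u$ for the centers of elements in $e$. Also
$$u_{e(b_i,b)}(p_i[u,y])=u+(2b-1)y .$$
Summing $ah(u_e)$ over the partitions of Step 1 proves (a).

*Step 4: counting units.* Consider a network as in (b). Call a center *failed* if $|f|>c_0a$ at one of its pins, where $c_0$ is a small constant. At most $C\Pi/a^2$ centers fail. Truncation is inactive at the pins of the other centers, so we work with the untruncated network.

Say that a unit $\beta\psi(A)$ *meets* $p$ if $A$ is nonconstant and the hyperplane $\{A=0\}$ passes within $\zeta$ of $p$. We have $u^2|\psi''(u)|\le C$ for $u\ne0$. Hence a unit that does not meet $p$ has Hessian bounded by $C|\beta|\zeta^{-2}$ within distance $\zeta/2$ of $p$. The sum of all such units is therefore affine on the cluster, up to an error
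$$N^{O(1)}\Delta\omega^2\zeta^{-2}=N^{O(1)}\zeta^2\le\zeta.\tag{8}$$
Since $h$ is not affine on $\{\pm1,\pm2\}$, a center met by no unit fails.

The centers met by one unit lie on a common hyperplane. Indeed, the affine determinant of any 17 of them is an integer of absolute value at most $N^{O(1)}\zeta<1$. By (∗), a unit meets at most $\Lambda$ regular centers. If it meets $\Lambda$ of them, the hyperplane is some $H_e$, and we call the unit *aligned* with $e$. It then meets all regular centers of $e$ and no center outside $e$.

Let $k(p)$ be the number of units meeting $p$. There are $\Lambda Q$ regular centers. Counting incidences with them gives
$$\#\{\text{unaligned units}\}+\sum_{p\text{ regular}}\max(k(p)-1,0)\le\Lambda(q-Q)+\#\{\text{failed centers}\}\le C\nu.\tag{9}$$
Call a regular center *clean* if it does not fail and is met by exactly one unit, which is aligned. Call a unit *tame* if it meets a clean center. By (9), all but $C\nu$ regular centers are clean, and all but $C\nu$ units are tame.

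If all centers of a variable $\xi$ are clean, their common unit is aligned with some $e(\xi,b)$. Assign $\xi$ the value $b$. Assign zero to the other variables.

Suppose that all centers of a constraint $\chi$, of its variables, and of its occurrence elements are clean. The unit at $\chi$ is aligned with some $e(\chi,\sigma)$. If a variable $\xi\in\chi$ had value $1-\sigma_\xi$, the centers of $(\xi,\chi,1-\sigma_\xi)$ would be met twice. Thus $\chi$ is satisfied. It follows that our assignment violates at most $C\nu$ constraints. By Lemma 4.2 and expansion, $(b_i)$ is within Hamming distance $C\nu$ of a codeword $w$, and $(s_i)$ is within $C\nu$ of a constant vector.

*Step 5: the unit at a clean center.* Let $p$ be clean, with unit $\beta\psi(A)$ aligned with $e$. The centers spanning $H_e$ have integer coordinates of size $N^{O(1)}$ and lie within $\zeta$ of $\{A=0\}$. By Cramer's rule, the unit normals of the two hyperplanes agree, up to sign, within $N^{O(1)}\zeta$. We may therefore define $u_*=[A-A(p)]/[A(p[1])-A(p)]$. It satisfies $u_*(p[u])=u$ and
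$$|u_*(x)-u_e(x)|\le N^{O(1)}\zeta\,|x-p|/\omega.\tag{10}$$
We claim:

(∗∗) *On each of the half-spaces $\{u_*\le-1\}$ and $\{u_*\ge1\}$, the unit is within $C\zeta$ of one of the affine functions $0$, $\beta$, $\beta A$.*

In case A.2(i), $h$ is affine on neither $\{-2,-1,1\}$ nor $\{-1,1,2\}$. By (8), the kink of the unit must lie in $-1<u_*<1$. This gives the claim.

In case A.2(ii), write the value of the unit at $p[j\zeta]$ as $\beta\psi(\eta(j-j_0))$, for $j=\pm1,\pm3,\pm5$. By (8), its second differences at $j=-3,-1,1,3$ equal
$$a(0,1,-1,0)+O(c_0a+\zeta).\tag{11}$$
The change of sign forces $|j_0|<3$. As $\eta\to0$, the condition $\psi'''(0)\ne0$ makes these differences proportional to $j-j_0+o(1)$, which is incompatible with (11). Hence $|\eta|\ge c$.

For $|\eta|\ge c$ and $|j_0|\le3$, the vector of second differences of $\psi(\eta(j-j_0))$ is bounded away from zero. For finite $\eta$ it is nonzero, because $\psi$ is strictly convex or strictly concave on each side of the origin. As $|\eta|\to\infty$, every limit of the six values is a step with at most one intermediate value, and such a step is not affine. Compactness gives the uniform bound. Now (11) implies $|\beta|\le Ca$. Finally, $|A|\ge c/\zeta$ when $|u_*|\ge1$, so the tail bound in A.2 proves (∗∗).

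*Step 6: proof of* (b). Suppose that all centers of $b_i$ are clean and that its assigned value is $b$. Let $\delta_i$ be the largest value of $|f|$ at the pins of $p_i$. By (10), $u_*(p_i[u,y])=u+\varsigma y$, where $\varsigma=2b-1+O(N^{O(1)}\zeta)$. By (8) and (∗∗), at the points of the cluster with $|u_*|\ge1$ the network equals
$$G(u_*)+\vartheta y+O(\zeta),$$
where $\vartheta$ is a constant and $G$ is affine on each of the two half-lines.

The pins with $u=\pm1,\pm2$ show that $G=\frac12+ah+O(\delta_i+\zeta)$ on $1\le|u_*|\le5$. The pin $p_i[-3,1]$ then gives $\vartheta=O(\delta_i+\zeta)$. At the probe, $u_*=2\varsigma$. Hence
$$|f(x_i)-ab|\le C\delta_i+a/N .$$
For small $c_0$, truncation is inactive there as well. Let $I$ consist of the indices for which some center of $b_i$ is not clean or the assigned value differs from $w_i$. Squaring and summing over $i\notin I$ proves (b).

*Step 7: proof of* (c). Every toll center either fails or is met by a unit. An unaligned unit meets at most 17 toll centers. An aligned unit meets the center of $o_i$ only if its tile is $e(s_i,0)$. Thus $s_i=0$ for all but $C\nu$ indices $i\le J$.

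If $\nu\le cJ$ with $c$ small, the constant vector close to $(s_i)$ must therefore be zero. The constraints $b_i\le s_i$ then give a set $I$ of at most $C\nu$ indices, outside which $b_i$ has clean centers and value zero.

Consider a tame unit, aligned with $e$. If $e$ contains some $b_i$ with $i\notin I$, then $e=e(b_i,0)$, and we define $u_*$ at $p_i$. Otherwise we define $u_*$ at any clean center of the unit. In both cases (7) and (10) give $u_*(x_j)\le-1$ for every $j\notin I$. By (∗∗), the tame units sum to a single affine function on these probes, up to an error $O(N\zeta)$. At most $C\nu$ other units remain. □

**Proof of Lemma 4.4.** Each pin has probability at least $c/N\ge c\ell^8m/n$, and the background is fixed. So B.2 holds. The sieves are compact and bounded by $n^C$.

From each $A_j$ in Lemma 4.3(a), subtract
$$18k^2(k+1)^2\Delta_n^{3/4}\,(x_{18}-2x_{17}/k+k^{-2}).$$
This leaves $A_j$ unchanged on its own slice and makes it at most $-1$ on all other slices. The fixed affine functions representing the background are extended in the same way, using their own parameters.

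In case A.2(i), $h=\psi/2$. In case A.2(ii), $\psi(\Delta_n^{1/5}A_j)$ is within $Ce^{-c\ell}$ of $h(A_j)$ on the support of $\mu$. The resulting weights are admissible. Hence B.3(i) holds for $\Theta_{q_1}$, and $\theta_o$ is within $n^{-2}$ of a member of $\Theta_{q_0}$. Restricting a network to a slice does not increase its weight sums, so Lemma 4.3(b) and (c) are available.

*Verification of* B.3(ii). Let $f$ minimize $S$ over $\Theta_{q_1}-\theta_o$ on a typical set of observations. Take $w$ and $I$ from Lemma 4.3(b). Put $g=f-f_w$ and $L=n\|g\|^2$. Then $\Pi\le CL/(\ell^8m)$ and $|I|\le C(J+L\ell^{-8})$. By B.3(i),
$$\sum_xn_xg(x)^2-2\sum_x[z_x-n_xf_w(x)]g(x)=S(f)-S(f_w)\le1 .$$
The bracket vanishes at noiseless points. Elsewhere its absolute value is at most $2\sqrt{\ell n_x}$. Apply the Cauchy–Schwarz inequality first to the probes in $I$ together with the background, and then to the other probes. This gives
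$$L/4\le1+C\sqrt{\ell(J+L\ell^{-8})L}+C\sqrt{\ell mN(\Pi+a^2/N)}\le C\ell^{-7/2}L+C\sqrt{NL\ell^{-5}}+C\sqrt\ell .$$
Thus $L\le CN\ell^{-5}\le N\ell^{-4}$.

*The size $q_0$.* We first record a uniform bound. Outside a negligible event,
$$2\sum_{i\notin I}z_i\varphi(x_i)\le\tfrac14\sum_{i\notin I}n_i\varphi(x_i)^2+(j+1)\ell\tag{12}$$
for all $0\le j\le n$, all sets $I$ with $|I|\le j$, and all sums $\varphi$ of an affine function and at most $j$ units with parameters bounded by $n^C$.

To see this, condition on the inputs. For fixed $\varphi$ and $I$, the variable
$$\exp\sum_{i\notin I}\big[2z_i\varphi(x_i)-\tfrac14n_i\varphi(x_i)^2\big]$$
has mean at most one. Since $\psi$ is Lipschitz, rounding the parameters to a polynomially fine grid changes its logarithm by at most one. There are $n^{C(j+1)}$ choices of a grid point and a set $I$. Markov's inequality and a union bound give (12), because $\log n=o(\ell)$.

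Now let $f$ minimize $S$ over $\Theta_{q_0}-\theta_o$ on a typical set of observations, and put $L=n\|f\|^2$. From $S(f)\le1$ and (4.1) we obtain $L/4\le1+C\sqrt{N\ell L}$, so $L\le CN\ell$. Therefore
$$\nu\le C(1+L\ell^{-8})\le CN\ell^{-7}=o(J),$$
and Lemma 4.3(c) applies.

Use (12) at the probes where $|f-\varphi|\le a/N$. At the other probes and in the background, use $2z_xf(x)\le\frac12n_xf(x)^2+2\ell$. We obtain
$$\sum_xn_xf(x)^2\le1+2\sum_xz_xf(x)\le\tfrac12\sum_xn_xf(x)^2+C(\nu+1)\ell .$$
Hence $L\le C\ell+CL\ell^{-7}$, and so $L\le C\ell$. Since $\|f\|\le n^C$ always, the bound also holds in expectation. □
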